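# Acceleration of the PDHGM on unknown strongly convex subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valkonen and Pock accelerated the primal-dual method of Chambolle and Pock (PDHGM) on a known subspace of strong convexity, obtaining a mixed rate $O(1/N^2)+O(1/N)$. We determine what the knowledge of this subspace is worth. An anchored PDHGM with constant scalar step lengths achieves the mixed rate on all strongly convex subspaces at once, without being told any of them and without bounded domains. For deterministic methods that access the coupling operator through $N$ products and are not told the subspace, the exponent $2$ cannot be raised while the other term stays $O(1/N)$. More generally, we find the dimension-free minimax error of deterministic methods, up to absolute constants, when the subspace is known to within an angle $\theta$. If the initial primal error lies in the subspace, the squared error is of order $N^{-2}+\min\{\theta N^{-1},N^{-4/3}\}$. The hard problems do not split along the subspace. For problems that do, the corresponding rate improves to $O(N^{-2}\log N)$ without knowledge of the subspace.

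## 1 Introduction

Consider the saddle point problem

$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=G(x)+\langle Kx,y\rangle-F^*(y), \tag{P}$$

where $X$ and $Y$ are Hilbert spaces, $K$ is bounded and linear, and $G$ and $F^*$ are proper, convex, and lower semicontinuous. Suppose that $G-\frac\gamma2\|P\,\cdot\,\|^2$ is convex for an orthogonal projection $P$ and some $\gamma>0$, and write $P^\perp:=I-P$.

Valkonen and Pock [16] modified the PDHGM [4] for this situation. Their Theorem 4.1 bounds $\|P(x^N-\hat x)\|^2$, for a solution $(\hat x,\hat y)$, by an $O(1/N^2)$ term in the initial error plus an $O(1/N)$ term in a priori bounds on $P^\perp x$ and $y$. The step length operators that achieve this are built from $P$. In applications, however, $P$ may be a matter of choice: for deblurring it is obtained in [16] by thresholding the spectrum of the blur. It may even depend on the solution. Do we have to know the subspace in order to accelerate on it? If we do not know it, how far can the mixed rate be improved?

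The first answer is that $P$ is not needed. If every step of the PDHGM is pulled towards the initial point with weight $6/i$, then constant scalar step lengths give

$$\|P(x^N-\hat x)\|^2\le C_1\frac{\|P(x^0-\hat x)\|^2}{N^2}+C_2\frac{\|P^\perp(x^0-\hat x)\|^2+\|y^0-\hat y\|^2}{N}. \tag{1.1}$$

The constants depend only on $\gamma$ and the step lengths. The method uses only a bound on $\|K\|$, so a single run satisfies (1.1) for every admissible pair $(\gamma,P)$.

The second answer is that the exponents in (1.1) are the limit for such methods. Let $\|K\|\le L$, and let $D_\parallel$, $D_\perp$ and $D_*$ bound the three initial errors in (1.1). Give a deterministic method these constants and $\gamma$, the functions $G$ and $F^*$, and a projection $\tilde P$ with $\|P-\tilde P\|\le\theta$. Allow it $N$ products with each of $K$ and $K^*$. We show that its best worst-case value of $\|P(x^N-\hat x)\|^2$, over all dimensions, is within absolute constant factors of

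$$\Psi_N:=\min\Bigl\{D_\parallel^2,\ \ \rho^2+\rho D_\perp+\rho\min\bigl\{\theta D_\parallel,\ \rho^{1/3}D_\parallel^{2/3}\bigr\}\Bigr\},\qquad \rho:=\frac{LD_*}{\gamma N}. \tag{1.2}$$

For $\theta=0$, the initialisation term of the mixed rate can therefore be deleted, while the $1/N$ term must stay. For $\theta=1$, which means no information on $P$, a term of order $N^{-4/3}$ appears. It is present even if $D_\perp=0$. In that case full acceleration requires $\theta=O(1/N)$, and knowing $P$ to within $N^{-1/3}$ is no better than not knowing it.

The mixed rate of [16] was extended to many blocks in [15]. Recent work on accelerated splitting [5] and on the complexity of multiblock problems [12] takes the strong convexity parameters or the blocks as given. Lower bounds for bilinear problems go back to Nemirovsky [10] and were developed in [13, 17]. We use their resisting oracle and bidiagonal operators. The case $\theta=0$ of (1.2) is close to what these methods and Nesterov's smoothing [11] already provide. Our contribution is the dependence on $D_\parallel$ and $\theta$, for which we know no earlier result.

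Anchoring is due to Halpern [7], and has been combined with the PDHGM in, for instance, [9]. Our estimate of successive differences follows the pattern of Sabach and Shtern [14]. The weighted norm in which we measure the initial error comes from the theory of Tikhonov regularisation under source conditions [6].

In Section 2 we analyse the anchored method, allowing arbitrary operators as factors of strong convexity on both sides. We prove (1.2) in Section 3. Section 4 treats two special cases. With unknown subspaces on both sides that contain the initial errors, the rate is exactly $N^{-2}$, although it is linear when they are known. If $G$ splits along $P$, which our hard problems do not, the $N^{-4/3}$ term can be avoided at a logarithmic cost. Section 5 gives two examples. The main results are Theorems 2.1 and 3.1.

## 2 An anchored primal-dual method

### 2.1 Background

We assume that (P) has a solution $\hat u=(\hat x,\hat y)$, that is,

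$$-K^*\hat y\in\partial G(\hat x),\qquad K\hat x\in\partial F^*(\hat y). \tag{OC}$$

With $u=(x,y)$ and $H(u):=(\partial G(x)+K^*y,\ \partial F^*(y)-Kx)$, this reads $0\in H(\hat u)$. As in [16], the duality gap is the convex non-negative function

$$\mathcal G(u):=\mathcal L(x,\hat y)-\mathcal L(\hat x,y).$$

We write $\|x\|_T^2:=\langle Tx,x\rangle$, and identify scalars with multiples of $I$. All projections are orthogonal.

### 2.2 Partial monotonicity

Let $\Gamma$ and $R$ be bounded, self-adjoint, positive semidefinite operators on $X$ and $Y$. We consider the condition

$$\langle g'-g,x'-x\rangle\ge\|x'-x\|_\Gamma^2,\qquad \langle\xi'-\xi,y'-y\rangle\ge\|y'-y\|_R^2, \tag{PM}$$

for all $(x,g),(x',g')$ in the graph of $\partial G$ and all $(y,\xi),(y',\xi')$ in the graph of $\partial F^*$. We say that (PM) holds *at the solution* if it holds whenever $(x,g)=(\hat x,-K^*\hat y)$ and $(y,\xi)=(\hat y,K\hat x)$. The setting of the introduction gives (PM) with $\Gamma=\gamma P$ and $R=0$.

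### 2.3 The algorithm

> **Algorithm 1** (anchored PDHGM). Choose $\tau,\sigma>0$ with $\tau\sigma\|K\|^2\le1/4$, and a point $(x^0,y^0)$. For $i=1,2,\dots$, set $\beta_i:=6/i$ and
>
> $$x^i:=\Bigl(I+\tfrac{\tau}{1+\beta_i}\partial G\Bigr)^{-1}\Bigl(\frac{x^{i-1}+\beta_ix^0-\tau K^*y^{i-1}}{1+\beta_i}\Bigr),$$
>
> $$y^i:=\Bigl(I+\tfrac{\sigma}{1+\beta_i}\partial F^*\Bigr)^{-1}\Bigl(\frac{y^{i-1}+\beta_iy^0+\sigma K(2x^i-x^{i-1})}{1+\beta_i}\Bigr).$$

The two resolvents also produce subgradients $g^i\in\partial G(x^i)$ and $\xi^i\in\partial F^*(y^i)$. We measure progress by

$$\Delta_i:=\langle g^i+K^*\hat y,\,x^i-\hat x\rangle+\langle\xi^i-K\hat x,\,y^i-\hat y\rangle .$$

Both terms are non-negative. If (PM) holds at the solution, then this condition and the subgradient inequality give

$$\mathcal D(u^i)\le\Delta_i,\qquad\text{where}\quad\mathcal D(u):=\max\bigl\{\mathcal G(u),\ \|x-\hat x\|_\Gamma^2+\|y-\hat y\|_R^2\bigr\}. \tag{2.1}$$

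### 2.4 Basic convergence result

The operators $\Gamma$ and $R$ do not occur in the algorithm. They enter the estimate through

$$\Omega_N:=\frac1\tau\|x^0-\hat x\|^2_{I+(\tau\Gamma+\beta_N)^{-1}}+\frac1\sigma\|y^0-\hat y\|^2_{I+(\sigma R+\beta_N)^{-1}} .$$

**Theorem 2.1.** *Let $N\ge1$, and let $C:=5000$.*

*(i) If* (PM) *holds, then $\mathcal D(u^N)\le\Delta_N\le C\,\Omega_N/N^2$.*

*(ii) If* (PM) *holds at the solution, then the average $u_N$ of $u^1,\dots,u^N$ with weights proportional to $\binom{i+3}{4}$ satisfies $\mathcal D(u_N)\le200\,\Omega_N/N^2$.*

We have not tried to optimise the constants.

**Example 2.1** (The mixed rate). Let $\Gamma=\gamma P$ and $R=0$. Since $(\tau\gamma P+\beta_N)^{-1}\le P/(\tau\gamma)+NP^\perp/6$, both $\gamma\|P(x^N-\hat x)\|^2$ and $\mathcal G(u^N)$ are at most

$$\frac{C}{N^2}\Bigl(\frac1\tau+\frac1{\gamma\tau^2}\Bigr)\|P(x^0-\hat x)\|^2+\frac{2C}{N}\Bigl(\frac{\|P^\perp(x^0-\hat x)\|^2}{\tau}+\frac{\|y^0-\hat y\|^2}{\sigma}\Bigr).$$

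This proves (1.1), and bounds the gap at the last iterate. If $P^\perp(x^0-\hat x)=0$, $\|K\|\le L$, and $N$ is fixed in advance, then $\tau=N^{-1/3}$ and $\sigma=N^{1/3}/(4L^2)$ give the rate $O(N^{-4/3})$.

*Proof of Theorem 2.1.* The substitution $(x,y)\mapsto(x/\sqrt\tau,\,y/\sqrt\sigma)$ replaces $(K,\Gamma,R)$ by $(\sqrt{\tau\sigma}K,\tau\Gamma,\sigma R)$ and preserves $\mathcal D$, $\Delta_i$ and $\Omega_N$. We may therefore take $\tau=\sigma=1$ and $\|K\|\le1/2$. Set

$$M:=\begin{pmatrix}I&-K^*\\-K&I\end{pmatrix},\qquad \Lambda_i:=\begin{pmatrix}\Gamma&0\\0&R\end{pmatrix}+\beta_i,\qquad e^i:=u^i-\hat u,\qquad d^i:=u^i-u^{i-1}.$$

Then $\frac12\le M\le\frac32$. In the proximal point form of [8], the algorithm reads

$$h^i:=-Md^i-\beta_i(e^i-e^0)\in H(u^i), \tag{2.2}$$

and $\Delta_i=\langle h^i,e^i\rangle$. Write $\Omega:=\Omega_N$. Since $\beta_i$ decreases, we have $\|e^0\|^2\le\Omega$ and $\|e^0\|^2_{\Lambda_i^{-1}}\le\Omega$ for $1\le i\le N$.

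*Distances.* Let $A_i:=\Delta_i+\beta_i\|e^i\|^2$, so that $A_i\ge\|e^i\|^2_{\Lambda_i}$ by (2.1). Testing (2.2) with $e^i$ gives

$$A_i=-\langle Md^i,e^i\rangle+\beta_i\langle e^0,e^i\rangle\le-\langle Md^i,e^i\rangle+\beta_i\sqrt{\Omega A_i}. \tag{2.3}$$

Put $a_i:=\|e^i\|_M^2$. Then $2\langle Md^i,e^i\rangle\ge a_i-a_{i-1}$, and Young's inequality yields $A_i+a_i\le a_{i-1}+\beta_i^2\Omega$. As $\beta_i\|e^i\|^2\ge4a_i/i$, we obtain

$$\Delta_i+(1+4/i)\,a_i\le a_{i-1}+36\,\Omega/i^2. \tag{2.4}$$

It follows by induction that

$$a_i\le 24\,\Omega/(i+1)\qquad(0\le i\le N). \tag{2.5}$$

Indeed, $a_0\le\frac32\Omega$, and $\frac{24}{i}+\frac{36}{i^2}\le\frac{24}{i}+\frac{72}{i(i+1)}=(1+\frac4i)\frac{24}{i+1}$.

*Averages.* The numbers $\varphi_i:=\binom{i+4}{4}$ satisfy $\varphi_i=(1+4/i)\varphi_{i-1}$. The sequence $\varphi_{i-1}/i^2$ starts at $1$ and increases. Multiplying (2.4) by $\varphi_{i-1}$ and summing therefore gives

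$$\sum_{i=1}^N\varphi_{i-1}\Delta_i\le a_0+36\,\Omega\sum_{i=1}^N\frac{\varphi_{i-1}}{i^2}\le 38\,\Omega\,\frac{\varphi_{N-1}}{N}.$$

The weights sum to $\varphi_{N-1}(N+4)/5$. Now (ii) follows from (2.1) and the convexity of $\mathcal D$.

*Differences.* Assume (PM), and put $b_i:=\|d^i\|_M^2$. For $2\le i\le N$ we have

$$h^i-h^{i-1}=-M(d^i-d^{i-1})-\beta_id^i+(\beta_{i-1}-\beta_i)(e^{i-1}-e^0).$$

We test this with $d^i$ and use (PM), obtaining

$$\|d^i\|^2_{\Lambda_i}+\tfrac12(b_i-b_{i-1})\le(\beta_{i-1}-\beta_i)\,\|e^{i-1}-e^0\|_{\Lambda_i^{-1}}\,\|d^i\|_{\Lambda_i}.$$

By (2.5), $\|e^{i-1}\|^2_{\Lambda_i^{-1}}\le2a_{i-1}/\beta_i\le8\Omega$. Hence $\|e^{i-1}-e^0\|^2_{\Lambda_i^{-1}}\le(\sqrt8+1)^2\Omega\le15\Omega$. Young's inequality and $\|d^i\|^2_{\Lambda_i}\ge4b_i/i$ now give

$$(1+4/i)\,b_i\le b_{i-1}+\frac{540\,\Omega}{i^2(i-1)^2}.$$

For $i\ge2$ we have $\varphi_{i-1}/(i^2(i-1)^2)\le5/4$. Moreover, $b_1\le(\sqrt{a_0}+\sqrt{a_1})^2\le22\Omega$. Multiplying by $\varphi_{i-1}$ and summing, we find

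$$\varphi_Nb_N\le5b_1+675(N-1)\Omega\le675N\Omega .$$

Since $\varphi_N\ge N^4/24$, this gives $b_N\le16200\,\Omega/N^3$.

Finally, we insert $\|Md^N\|^2\le\frac32b_N$ and $\|e^N\|^2\le A_N/\beta_N$ into (2.3). This shows

$$\sqrt{A_N}\le\sqrt{3b_N/(2\beta_N)}+\beta_N\sqrt\Omega\le(\sqrt{4050}+6)\sqrt\Omega/N.$$

As $\Delta_N\le A_N$, (i) follows. ∎

## 3 Inexact subspaces and the best possible rate

### 3.1 The problem class

We translate the initial point to the origin. Fix $L,\gamma,D_\parallel,D_*>0$, $D_\perp\ge0$, and $\theta\in[0,1]$. An *instance* is a problem (P) on Euclidean spaces of any finite dimensions, together with projections $P$ and $\tilde P$, such that

$$\|K\|\le L,\qquad G-\tfrac\gamma2\|P\,\cdot\,\|^2\ \text{is convex},\qquad\|P-\tilde P\|\le\theta,$$

and some solution satisfies

$$\|P\hat x\|\le D_\parallel,\qquad\|P^\perp\hat x\|\le D_\perp,\qquad\|\hat y\|\le D_*.$$

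The vector $P\hat x$ is the same for all solutions. Any two projections are at distance at most one, so for $\theta=1$ the projection $\tilde P$ need not carry any information.

An *$N$-step method* is a deterministic procedure that receives the constants, $\tilde P$, and the entire functions $G$ and $F^*$. It computes at most $N$ products with $K$ and $N$ products with $K^*$, at adaptively chosen vectors, and returns a point $x^N$. Its other computations are unrestricted. In particular, it may use resolvents with arbitrary step length operators. Let $\mathcal E_N$ be the infimum over $N$-step methods of the supremum over instances of $\|P(x^N-\hat x)\|^2$.

**Theorem 3.1.** *For $N\ge2$, and $\Psi_N$ as in* (1.2),

$$\Psi_N/384\le\mathcal E_N\le10\,\Psi_N .$$

**Remark 3.1.** Since $\mathcal G(x,y)\ge\frac\gamma2\|P(x-\hat x)\|^2$, the lower bound also applies to the gap at any output, ergodic or not. It persists for bounded $\operatorname{dom}F^*$, because adding the constraint $\|y\|\le D_*$ to the instances below does not change their solutions. The instances do not contain the artificial bound on $P^\perp x$ used in [16, Section 5]. Imposing that bound would itself require $P$.

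The theorem determines which mixed rates are possible without the subspace.

**Corollary 3.1.** *Let $\theta=L=\gamma=D_*=1$, $D_\perp=0$, and $a\ge b\ge0$. A bound*

$$\mathcal E_N\le C'\bigl(D_\parallel^2N^{-a}+N^{-b}\bigr)\qquad(N\ge2,\ D_\parallel>0)$$

*holds for some constant $C'$ if and only if $a+2b\le4$. In particular, $b=1$ forces $a\le2$.*

We prove the theorem and the corollary in the rest of this section.

### 3.2 The upper bound

We apply the fast dual proximal gradient method [3] to a smoothed problem. Compared with the usual analysis of smoothing [11], the gain is a smaller bias term.

**Lemma 3.1.** *Let $\Gamma=\gamma P$. Suppose we know a self-adjoint $W\ge0$ and a number $m>0$ with $\Gamma+W\ge m$. Then for $N\ge2$ some $N$-step method satisfies*

$$\|x^N-\hat x\|^2_{\Gamma}\le\|W\hat x\|^2_{(\Gamma+W)^{-1}}+\frac{4L^2D_*^2}{mN^2}.$$

*Moreover, $\|W\hat x\|^2_{(\Gamma+W)^{-1}}\le\|\hat x\|_W^2$.*

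*Proof.* The function $\tilde G:=G+\frac12\|\cdot\|_W^2$ is $m$-strongly convex. Let

$$q(y):=\min_x\ \mathcal L(x,y)+\tfrac12\|x\|_W^2=-\tilde G^*(-K^*y)-F^*(y).$$

The gradient of $y\mapsto\tilde G^*(-K^*y)$ is $L^2/m$-Lipschitz, and costs one product with each of $K^*$ and $K$.

We recall the guarantee for FISTA ([2], [1, Theorem 10.34]). For the sum of a convex function with $L'$-Lipschitz gradient and a proper closed convex function, the objective error after $k\ge1$ steps is at most $2L'\delta^2/(k+1)^2$, where $\delta$ is the initial distance to a minimiser. We apply $N-1$ steps, starting from $0$, to $-q$ restricted to the ball $\|y\|\le D_*$. This ball contains $\hat y$, so the result $\bar y$ satisfies

$$q(\hat y)-q(\bar y)\le\frac{2L^2D_*^2}{mN^2}.$$

Set $x^N:=\nabla\tilde G^*(-K^*\bar y)$, the minimiser in the definition of $q(\bar y)$. Strong convexity and the saddle point property give

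$$q(\bar y)+\tfrac12\|x^N-\hat x\|^2_{\Gamma+W}\le\mathcal L(\hat x,\bar y)+\tfrac12\|\hat x\|_W^2\le\mathcal L(\hat x,\hat y)+\tfrac12\|\hat x\|_W^2 .$$

On the other hand, $\mathcal L(\hat x+z,\hat y)\ge\mathcal L(\hat x,\hat y)+\frac12\|z\|_\Gamma^2$ for all $z$. Therefore

$$2\bigl(q(\hat y)-\mathcal L(\hat x,\hat y)\bigr)\ge\min_z\bigl(\|z\|_\Gamma^2+\|\hat x+z\|_W^2\bigr)=\|\hat x\|_W^2-\|W\hat x\|^2_{(\Gamma+W)^{-1}} .$$

These three estimates prove the first claim. The second holds because the last minimum is non-negative. ∎

*Proof of the upper bound in Theorem 3.1.* The output $0$ has squared error at most $D_\parallel^2$. This settles the case $\rho>D_\parallel$, so assume $\rho\le D_\parallel$.

For $\lambda>0$, the choice $W=m=\gamma\lambda$ in Lemma 3.1 gives

$$\|P(x^N-\hat x)\|^2\le\lambda^2D_\parallel^2+\lambda D_\perp^2+4\rho^2/\lambda . \tag{3.1}$$

Taking $1/\lambda=\max\{D_\perp/\rho,(D_\parallel/\rho)^{2/3}\}$, we get

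$$\mathcal E_N\le5\bigl(\rho D_\perp+\rho^{4/3}D_\parallel^{2/3}\bigr). \tag{3.2}$$

If $\theta>1/2$, then $\rho^{1/3}D_\parallel^{2/3}\le D_\parallel\le2\theta D_\parallel$, so (3.2) suffices.

If $\theta\le1/2$, we may also take $W=\gamma\lambda(I-\tilde P)$ with $0<\lambda\le1$. Then $\Gamma+W\ge\gamma\lambda(I+P-\tilde P)\ge\gamma\lambda/2$. Since $(I-\tilde P)P=(P-\tilde P)P$, we have

$$\|(I-\tilde P)\hat x\|\le D:=D_\perp+\theta D_\parallel .$$

Lemma 3.1 bounds the squared error by $\lambda D^2+8\rho^2/\lambda$. With $1/\lambda=\max\{1,D/\rho\}$ this gives $\mathcal E_N\le9(\rho^2+\rho D)$. Together with (3.2), this proves the claim. ∎

### 3.3 A hard strongly convex problem

The next lemma is a version of the lower bounds in [10, 17], arranged so that the norms of the solution are explicit. Let $E:=\mathbb R^{3N+1}$.

**Lemma 3.2.** *For all $\mu,\nu,r>0$ there is $f\in E$ with the following property. Take any deterministic procedure that computes at most $N$ products with each of $B$ and $B^*$, for an unknown operator $B$ on $E$, and returns $w^N\in E$. Then there is a $B$ with $\|B\|\le8N\sqrt{\mu\nu}$ for which the solution of*

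$$\min_w\max_y\ \tfrac\mu2\|w\|^2+\langle Bw,y\rangle-\tfrac\nu2\|y\|^2-\langle f,y\rangle \tag{3.3}$$

*satisfies $\|\hat w\|=r$, $\|\hat y\|^2=\mu r^2/\nu$, and $\|w^N-\hat w\|^2\ge r^2/2$.*

*Proof.* Let $n:=2N$. For orthonormal systems $p_1,\dots,p_n$ and $q_1,\dots,q_n$ in $E$, define

$$B_0p_j:=-\bigl(2(n-j)+1\bigr)q_j+2(n-j)\,q_{j+1},$$

where the last term is absent for $j=n$. Let $B_0$ vanish on the orthogonal complement of the $p_j$. Then $\|B_0\|\le4n$. The sums $p:=\sum_jp_j$ and $q:=\sum_jq_j$ satisfy

$$p+B_0^*q=0,\qquad B_0p-q=-2nq_1 .$$

Put $B:=\sqrt{\mu\nu}B_0$ and $f:=-2r\sqrt{n\mu\nu}\,q_1$. The solution of (3.3) is then $\hat w=rp/\sqrt n$ and $\hat y=r\sqrt{\mu/\nu}\,q/\sqrt n$, which have the stated norms.

We fix $q_1$, and hence $f$, in advance. The other vectors are chosen in order while the procedure runs. Each new $p_j$ is taken orthogonal to the earlier $p_i$ and to all previous arguments of $B$. Each new $q_j$ is taken orthogonal to the earlier $q_i$ and to all previous arguments of $B^*$.

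Suppose $p_1,\dots,p_k$ and $q_1,\dots,q_l$ have been chosen, with $k\le l\le k+1$. A product $Bw$ depends only on $p_1,\dots,p_k$ and $q_1,\dots,q_{k+1}$, because the later $p_j$ will be orthogonal to $w$. We choose $q_{k+1}$ if necessary, and answer. Likewise, a product $B^*y$ depends only on $q_1,\dots,q_l$ and $p_1,\dots,p_l$. We choose $p_l$ if necessary, and answer.

Thus $k$ increases only at products with $B^*$, and by at most one. At termination $k\le N$. We complete the two systems by the same rule, taking the remaining $p_j$ orthogonal also to $w^N$. No choice involves more than $3N$ orthogonality conditions, so this is possible in $E$. All answers agree with the resulting $B$. Since $w^N$ is orthogonal to $p_{N+1},\dots,p_{2N}$, we have $\|w^N-\hat w\|^2\ge r^2/2$. ∎

### 3.4 Tilting the subspace

We now present (3.3), with a small factor $\mu$, as a problem that has the large factor $\gamma$ on a subspace. The new step is to give the solution a large known component, and to tilt the subspace slightly so that it contains the whole solution. A tilt by an angle with sine $s$ requires additional curvature of only $\gamma s^2$.

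**Lemma 3.3.** *Let $\kappa,r,\nu>0$ and $0\le s<1$ with $s\le\kappa$. Put $\mu:=2\gamma\kappa^2$. For every $N$-step method there are a problem* (P) *and projections $P,\tilde P$ such that $G-\frac\gamma2\|P\,\cdot\,\|^2$ is convex and*

$$\|K\|\le8N\sqrt{\mu\nu},\quad\|\hat y\|^2=\frac{\mu r^2}{\nu},\quad\|P-\tilde P\|=s,\quad\|P(x^N-\hat x)\|^2\ge\frac{\kappa^2r^2}{2}.$$

*If $s=0$, then $\|P\hat x\|=\kappa r$ and $\|P^\perp\hat x\|=r$. If $s>0$, then $\|P\hat x\|^2=\kappa^2r^2+r^2/s^2$ and $P^\perp\hat x=0$.*

*Proof.* Let $X:=\mathbb R\times E\times E$ and $Y:=E$. Put $t_0:=0$ if $s=0$, and $t_0:=r\sqrt{1-s^2}/s$ otherwise. With $f$ from Lemma 3.2, define

$$G(t,v,w):=\begin{cases}\frac\mu2\|w\|^2,&t=t_0\text{ and }v=\kappa w,\\+\infty,&\text{otherwise},\end{cases}\qquad F^*(y):=\tfrac\nu2\|y\|^2+\langle f,y\rangle .$$

Let $\tilde P(t,v,w):=(t,v,0)$ and $K(t,v,w):=Bw$. The data given to the method do not depend on $B$. We may therefore apply Lemma 3.2 to the procedure that runs the method and returns $v^N/\kappa$, where $x^N=(t^N,v^N,w^N)$. This determines $B$. The solution of (P) is $\hat x=(t_0,\kappa\hat w,\hat w)$ together with $\hat y$, and $\|v^N-\kappa\hat w\|^2\ge\kappa^2r^2/2$.

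Let $P$ project onto the sum of $\{0\}\times E\times\{0\}$ and the line through the unit vector

$$e:=\bigl(\sqrt{1-s^2},\ 0,\ s\hat w/r\bigr).$$

Then $\|P-\tilde P\|=s$ and $\|P(x^N-\hat x)\|\ge\|v^N-\kappa\hat w\|$. The domain of $G$ is an affine space with directions $z=(0,\kappa w,w)$. For these,

$$\gamma\|Pz\|^2\le\gamma(\kappa^2+s^2)\|w\|^2\le\mu\|w\|^2 .$$

Hence $G-\frac\gamma2\|P\,\cdot\,\|^2$ is convex. For $s=0$ the norms of $P\hat x$ and $P^\perp\hat x$ are immediate. For $s>0$ they follow from $(t_0,0,\hat w)=(r/s)e$. ∎

*Proof of the lower bound in Theorem 3.1.* We treat the three terms of (1.2) in turn.

*The term $\rho^2$.* Use (3.3) itself, with $P=\tilde P=I$, $\mu=\gamma$, $r=\min\{\rho/8,D_\parallel\}$, and $\nu=\mu r^2/D_*^2$. Then $\|\hat y\|=D_*$ and $\|K\|\le8N\gamma r/D_*\le L$. Hence

$$\mathcal E_N\ge\min\{\rho^2,D_\parallel^2\}/128 .$$

This proves the theorem if $\rho>D_\parallel$, so assume $\rho\le D_\parallel$.

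For the other two terms we use Lemma 3.3 with $\kappa^2=\rho/(16r)$ and $\nu=\mu r^2/D_*^2$. Then $\|\hat y\|=D_*$ and $\|K\|\le8N\mu r/D_*=L$, and the squared error is at least $\rho r/32$.

*The term $\rho D_\perp$.* If $D_\perp>0$, take $s=0$ and $r=\min\{D_\perp,16D_\parallel^2/\rho\}$. Then $\|P^\perp\hat x\|\le D_\perp$ and $\|P\hat x\|^2=\rho r/16\le D_\parallel^2$. Hence

$$\mathcal E_N\ge\min\{\rho D_\perp,D_\parallel^2\}/32 .$$

*The term with $\theta$.* If $\theta>0$, take

$$s=\min\bigl\{\theta,\ \tfrac12(\rho/D_\parallel)^{1/3}\bigr\}\le\tfrac12,\qquad r=sD_\parallel/2 .$$

Then $\kappa^2=\rho/(8sD_\parallel)\ge s^2$, as the lemma requires. Also $P^\perp\hat x=0$ and $\|P\hat x\|^2=\rho r/16+D_\parallel^2/4\le D_\parallel^2$. Hence

$$\mathcal E_N\ge\frac{\rho sD_\parallel}{64}\ge\frac{\rho}{128}\min\bigl\{\theta D_\parallel,\ \rho^{1/3}D_\parallel^{2/3}\bigr\}.$$

The largest of these three bounds is at least $\Psi_N/384$. ∎

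*Proof of Corollary 3.1.* If $a+2b\le4$, take $\lambda=N^{-a/2}$ in (3.1). Conversely, take $D_\parallel^2=N^{a-b}\ge1$. Then $\Psi_N\ge N^{(a-b-4)/3}$, while the assumed bound equals $2C'N^{-b}$. Letting $N\to\infty$ gives $a+2b\le4$. ∎

**Remark 3.2** (The subspace can be made canonical). In Lemma 3.3, the function $G$ is strongly convex on many subspaces. This ambiguity is inessential for methods that access $G$ only through finitely many resolvent evaluations.

Write $G=\frac\gamma2\|P\,\cdot\,\|^2+G_1$, and replace $G_1$ by its infimal convolution with $\lambda\|\cdot\|$. Every subgradient of $G_1$ of norm at most $\lambda$ remains a subgradient at the same point. For large $\lambda$, neither the run of the method nor (OC) changes. The new $G_1$ is Lipschitz, so by comparing growth at infinity, $G-\frac12\|\cdot\|_\Gamma^2$ is convex only if $\Gamma\le\gamma P$. For these methods, the lower bound thus holds with $\gamma P$ the greatest factor of strong convexity of $G$.

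## 4 Convergence rates in special cases

### 4.1 When there are unknown subspaces on both sides

Let $0<\gamma\le L$ and $D>0$. Consider finite-dimensional problems with $\|K\|\le L$ for which $G-\frac\gamma2\|P\,\cdot\,\|^2$ and $F^*-\frac\gamma2\|Q\,\cdot\,\|^2$ are convex for some projections $P$ and $Q$, and

$$P\hat x=\hat x,\qquad Q\hat y=\hat y,\qquad\|\hat x\|,\|\hat y\|\le D .$$

If we know $P$ and $Q$, we can restrict the problem to their ranges. It is then strongly convex on both sides, and the PDHGM converges linearly [4, Section 5.2]. Without this knowledge only a polynomial rate is possible, and Algorithm 1 attains it with no tuning.

**Theorem 4.1.** *On this class, Algorithm 1 with $u^0=0$ and $\tau=\sigma=1/(2L)$ satisfies*

$$\|P(x^N-\hat x)\|^2\le12C\Bigl(\frac{LD}{\gamma N}\Bigr)^2 .$$

*If $N\ge L/\gamma$, then every $N$-step method that is given no information on $P$ and $Q$ beyond $G$, $F^*$ and the constants satisfies, on some problem of the class,*

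$$\|P(x^N-\hat x)\|^2\ge\frac1{2048}\Bigl(\frac{LD}{\gamma N}\Bigr)^2 .$$

*Proof.* For $\Gamma=\gamma P$ and $R=\gamma Q$ we have $\Omega_N\le4L(1+2L/\gamma)D^2\le12L^2D^2/\gamma$. Theorem 2.1(i) gives the upper bound.

For the lower bound, take the construction of Lemma 3.3 with

$$\kappa^2=s^2=\frac{L}{16\gamma N},\qquad\nu=\mu=\frac{L}{8N},\qquad r=\frac{sD}{2}.$$

Then $s\le1/4$, $\|K\|\le L$, $P\hat x=\hat x$, and $\|\hat x\|\le D$.

We tilt the dual side as well. Replace $Y$ by $\mathbb R\times E$ and $K$ by $x\mapsto(0,Kx)$. Let the new $F^*(t,y)$ equal $F^*(y)$ for $t=t_0$, and $+\infty$ otherwise. This gives the method no information on $B$. The new dual solution is $(t_0,\hat y)$, where $\|\hat y\|=r$, so its norm is $r/s\le D$. Let $Q$ project onto the line through it. Then

$$\gamma\|Q(0,y)\|^2\le\gamma s^2\|y\|^2\le\nu\|y\|^2,$$

so the problem belongs to the class. The squared error is at least $\kappa^2r^2/2=s^4D^2/8$, as claimed. ∎

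### 4.2 When $G$ is separable

We return to one subspace, in Hilbert space. Suppose that

$$G(x)=G_0(Px)+G_1(P^\perp x), \tag{4.1}$$

where $G_0$ and $G_1$ are proper, convex, and lower semicontinuous on the ranges of $P$ and $P^\perp$, and $G_0$ is $\gamma$-strongly convex. The resolvent of $G$ then acts separately on the two subspaces, and can partly take the place of the unknown projection. We take $u^0=0$ and keep the bounds $L,D_\parallel,D_\perp,D_*$ of Section 3.1.

**Lemma 4.1.** *Assume* (4.1). *Let $g\in\partial G(z)$ and $\eta\ge0$ satisfy $\langle g+K^*\hat y,z-\hat x\rangle\le\gamma\eta^2$. Define $J(x):=(I+\gamma^{-1}\partial G)^{-1}(x+\gamma^{-1}g)$. Then $\|P(z-\hat x)\|\le\eta$, and*

$$\|J^k(0)-\hat x\|\le2^{-k}D_\parallel+D_\perp+(2+\sqrt k)\,\eta\qquad(k\ge1).$$

*Proof.* The inner product in the hypothesis splits into a $P$ part and a $P^\perp$ part. Both are non-negative, so both are at most $\gamma\eta^2$. Strong convexity of $G_0$ gives $\|P(z-\hat x)\|\le\eta$.

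The map $J$ splits into maps $J_0$ and $J_1$ on the two subspaces. The first is a contraction with factor $1/2$ and fixed point $Pz$. Thus

$$\|J_0^k(0)-P\hat x\|\le2^{-k}D_\parallel+2\eta .$$

The second is the proximal map of $\phi/\gamma$, where $\phi:=G_1-\langle g,\cdot\,\rangle$ is minimised at $P^\perp z$. Let $w_0:=P^\perp\hat x$ and $w_j:=J_1(w_{j-1})$. The subgradient inequality at $w_0$ gives

$$\phi(w_0)-\min\phi\le\langle g+K^*\hat y,P^\perp(z-\hat x)\rangle\le\gamma\eta^2 .$$

Since $\gamma(w_{j-1}-w_j)\in\partial\phi(w_j)$, we also have $\gamma\|w_j-w_{j-1}\|^2\le\phi(w_{j-1})-\phi(w_j)$. Summation and the Cauchy–Schwarz inequality yield $\|w_k-w_0\|\le\sqrt k\,\eta$. Finally, $J_1$ is non-expansive, so $\|J_1^k(0)-w_k\|\le D_\perp$. Adding these bounds proves the claim. ∎

**Theorem 4.2.** *Assume* (4.1). *Let $0<\epsilon<D_\parallel$ and $\ell:=\lceil\log_2(D_\parallel/\epsilon)\rceil$. There is a method that is given $\epsilon,L,\gamma,D_\parallel,D_\perp,D_*$, but not $P$, and finds $z$ with $\|P(z-\hat x)\|\le\epsilon$. It uses*

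$$O\Bigl(\frac{LD_*}{\gamma}\Bigl(\frac{D_\perp}{\epsilon^2}+\frac{\sqrt\ell}{\epsilon}\Bigr)+\ell^2\Bigr)$$

*products with $K$ and $K^*$ and resolvents of $G$ and $F^*$ with scalar step lengths.*

**Remark 4.1.** For $D_\perp=0$ this is the rate $O(N^{-2}\log N)$ for the squared error. The exponent $4/3$ in Theorem 3.1 is therefore caused by the interaction of the two subspaces inside $G$. The partial strong convexity condition of [16] allows such interaction. We do not know whether the factor $\sqrt\ell$ is necessary for methods restricted to scalar resolvents.

*Proof.* Put $\eta_k:=2^{-k}D_\parallel$ and $D_k:=D_\perp+(3+\sqrt k)\eta_k$. We construct points $c^k$ with $\|c^k-\hat x\|\le D_k$, starting from $c^0:=0$.

For $k=1,\dots,\ell$, run Algorithm 1 from $(c^{k-1},0)$ with

$$\tau=\frac{D_{k-1}}{2LD_*},\qquad\sigma=\frac{D_*}{2LD_{k-1}},\qquad n_k=\Bigl\lceil\frac{8CLD_{k-1}D_*}{\gamma\eta_k^2}\Bigr\rceil\ \text{steps}.$$

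For $\Gamma=R=0$ we have $\Omega_{n_k}\le8n_kLD_{k-1}D_*$, so Theorem 2.1(i) gives $\Delta_{n_k}\le\gamma\eta_k^2$. The last primal iterate $z^k$ and its subgradient thus satisfy the hypothesis of Lemma 4.1 with $\eta=\eta_k$. Set $c^k:=J^k(0)$. The lemma gives $\|c^k-\hat x\|\le D_k$ and $\|P(z^k-\hat x)\|\le\eta_k$.

We return $z^\ell$. Since $\epsilon/2<\eta_\ell\le\epsilon$, it has the required accuracy. Summing geometric series bounds $\sum_kn_k$ as stated. The points $c^k$ cost at most $\ell^2$ further resolvents. ∎

## 5 Examples from image processing

### 5.1 Deblurring without a spectral threshold

For $G(x)=\frac12\|f-Ax\|^2$ with $A$ bounded, (PM) holds with $\Gamma=A^*A$ and $R=0$. Theorem 2.1 uses this operator directly, so no projection has to be selected.

Suppose that $x^0-\hat x=(A^*A)^pv$ for some $v\in X$ and $0\le p\le1/2$. The inequality $\lambda^{2p}\beta^{1-2p}\le\lambda+\beta$ and the spectral theorem give

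$$\|x^0-\hat x\|^2_{(\tau\Gamma+\beta_N)^{-1}}\le\tau^{-2p}\beta_N^{2p-1}\|v\|^2 .$$

With $\tau=N^{-p/(1+p)}$ and $\sigma=1/(4L^2\tau)$, we obtain

$$\|A(x^N-\hat x)\|^2+\mathcal G(u^N)=O\bigl(N^{-(1+2p)/(1+p)}\bigr).$$

The exponent increases from $1$ at $p=0$ to $4/3$ at $p=1/2$.

### 5.2 A subspace determined by the solution

For discrete isotropic total variation and total generalised variation, $F^*$ is the indicator function of a product of Euclidean balls $|y_j|\le\alpha_j$. It is not strongly convex on any subspace. It does, however, have curvature at the solution.

If $(K\hat x)_j\ne0$, then $\hat y_j=\alpha_j(K\hat x)_j/|(K\hat x)_j|$. For $|y_j|\le\alpha_j$ it follows that

$$\langle(K\hat x)_j,\hat y_j-y_j\rangle\ge\frac{|(K\hat x)_j|}{2\alpha_j}\,|y_j-\hat y_j|^2 .$$

Every $\xi\in\partial F^*(y)$ satisfies $\langle\xi,y-\hat y\rangle\ge0$. Hence the dual part of (PM) holds at the solution with

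$$R=\operatorname{diag}\bigl(|(K\hat x)_j|/(2\alpha_j)\bigr).$$

For $y^0=0$, the dual contribution to $\Omega_N/N^2$ in Theorem 2.1(ii) is therefore at most

$$\frac1{\sigma N^2}\sum_j\alpha_j^2\Bigl(1+\min\Bigl\{\frac N6,\ \frac{2\alpha_j}{\sigma|(K\hat x)_j|}\Bigr\}\Bigr).$$

Each pixel with $(K\hat x)_j\neq0$ contributes $O(1/N^2)$. For total variation, only the flat part of the reconstruction contributes asymptotically to the dual $1/N$ term, whereas the dual penalty in [16] charges every pixel. This subspace is not available before the problem has been solved, and Algorithm 1 does not need it.
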